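# A short convergence proof for a two-level weak Galerkin algorithm on quasi-uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Li and Xie for a two-level solver of weak Galerkin (WG) discretizations of diffusion problems. The setting is theirs: Dirichlet conditions, quasi-uniform simplicial meshes in two or three dimensions, and Raviart–Thomas or Brezzi–Douglas–Marini weak gradients of any fixed degree. Under their assumptions on the smoother and the auxiliary solver, and without elliptic regularity, we recover their bound, including its additive dependence on these two components. The proof compares the WG energy with elementwise oscillations and then applies the Cauchy–Schwarz inequality. It uses no Xu–Zikatanov identity, auxiliary space theorem or averaging operator. The condition number estimate for the WG system is a by-product.

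## 1 Introduction

On a bounded polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$, we study the problem

$$-\operatorname{div}(\boldsymbol a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $f\in L^2(\Omega)$, and $\boldsymbol a\in[L^\infty(\Omega)]^{d\times d}$ is symmetric and uniformly positive definite.

The weak Galerkin (WG) method of Wang and Ye [13] approximates (1.1) by independent polynomials on elements and faces, coupled through a discrete gradient. Li and Xie [8] solve the resulting system by combining a smoother with corrections from the conforming piecewise linear space. Their main result [8, Theorem 4.2] states that, on quasi-uniform meshes, the contraction number in the energy norm is at most $1-1/K$, where

$$K\lesssim 1+C_R+\frac1{1-\rho}. \tag{1.2}$$

The constant $C_R$ measures the quality of the smoother, and $\rho<1$ is the contraction number of the symmetrized auxiliary solver. Their proof has four ingredients: an extension of the Xu–Zikatanov (X-Z) identity [15], a spectral lemma for the smoother, three local norm equivalences, and element, face and stability estimates for an averaging operator.

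Several related analyses are available. Chen, Wang, Wang and Ye [6] obtain uniform preconditioners for the same methods from Xu's auxiliary space theorem [14] and a previously known norm equivalence, without tracking $C_R$ and $\rho$. Li, Xie and Zhang [9] carry the X-Z argument over to hybridizable discontinuous Galerkin methods and to meshes that are only shape regular, which we do not treat. Park and Xu [11] give a recent account of auxiliary space theory and the X-Z identity. On the algebraic side, the two-grid identity of [7] and Notay's estimate for inexact coarse solvers [10] lead to the product $C_R/(1-\rho)$ in place of the sum (1.2); see [16] for further bounds for inexact solvers.

The purpose of this paper is to prove (1.2) from first principles, by means of two observations.

* The values of a WG function on an element and its faces span an interval, whose length measures the local energy. Intervals of adjacent elements overlap. Hence *any* choice of vertex values from nearby intervals, with zero on the boundary, gives a good conforming approximation. One pointwise inequality covers element unknowns, face unknowns and the boundary.
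* The error between the last correction and the last smoothing step is controlled by the energy that these two steps remove. This takes the place of both the X-Z identity and the spectral lemma.

Both observations build on earlier ideas. Passing across the faces around a vertex is the usual device for averaging operators (see [5, 8]), and arbitrary convex combinations of vertex values are allowed in [6]. Testing the corrected error against its own decomposition goes back, for exact coarse solvers, to Brandt [4] and Ruge and Stüben [12]. Adding up energy decrements is the method of Bramble, Pasciak, Wang and Xu [3]. What we contribute is the interval formulation and the resulting short, complete proof of (1.2).

Section 2 recalls the WG methods. Section 3 contains the two lemmas we need and deduces the conditioning of the system. Section 4 states the algorithm and proves its convergence. The local lemma is proved in Appendix A. The algorithm is unchanged, so we refer to [8] for numerical experiments.

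## 2 Weak Galerkin finite element method

### 2.1 Preliminaries and notations

Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform triangulation of $\Omega$ into closed simplices $T$ of diameter $h_T$. Let $h=\max h_T$, and let $\mathcal F_h$ be the set of faces. We write $(\cdot,\cdot)_D$ and $\langle\cdot,\cdot\rangle_{\partial T}$ for $L^2$ inner products, $\|\cdot\|_D$ and $\|\cdot\|_{\partial T}$ for their norms, and $P_j$ for the polynomials of degree at most $j$.

The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $\Omega$, the bounds on $\boldsymbol a$, the polynomial degree, and the shape-regularity and quasi-uniformity constants. For a symmetric positive definite (SPD) operator $A$ we put $(\cdot,\cdot)_A=(A\cdot,\cdot)$. The associated vector and operator norms are both written $\|\cdot\|_A$.

For a vertex $x$, let $\omega_x$ be the set of elements containing $x$, so that $\#\omega_x\lesssim1$. A *chain* is a sequence of elements in which consecutive members share a face. We use the following property of triangulations.

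**(M)** If $x\in\Omega$, any two elements of $\omega_x$ are joined by a chain in $\omega_x$. If $x\in\partial\Omega$, each element of $\omega_x$ is joined by a chain in $\omega_x$ to an element with a face on $\partial\Omega$.

To see this, work in a small ball about $x$. Follow a generic segment from the first element to the second, or towards a boundary face until it first meets $\partial\Omega$. Such a segment misses all subsimplices of dimension at most $d-2$, so it changes elements only through faces.

### 2.2 Weak Galerkin formulations

We consider the two families of local spaces treated in [8].

* **Type 1** ($k\ge0$): $V(T)=P_k$ and $\boldsymbol W(T)=[P_k]^d+\boldsymbol xP_k$.
* **Type 2** ($k\ge1$): $V(T)=P_{k-1}$ and $\boldsymbol W(T)=[P_k]^d$.

Let $X(T)$ consist of the pairs $z=(u,\mu)$ with $u\in V(T)$ and $\mu|_F\in P_k(F)$ on each face $F$ of $T$. The weak gradient $\nabla_wz\in\boldsymbol W(T)$ is given by

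$$(\nabla_wz,\boldsymbol q)_T=-(u,\operatorname{div}\boldsymbol q)_T+\langle\mu,\boldsymbol q\cdot\boldsymbol n\rangle_{\partial T}\qquad\forall\boldsymbol q\in\boldsymbol W(T). \tag{2.1}$$

The global space $X_h$ consists of the pairs $(u,\mu)\in L^2(\Omega)\times L^2(\mathcal F_h)$ that lie in $X(T)$ on each element and satisfy $\mu=0$ on $\partial\Omega$. It carries the inner product

$$((u,\mu),(u',\mu'))_h=(u,u')_\Omega+\sum_{T}h_T\langle\mu,\mu'\rangle_{\partial T},$$

with norm $\|\cdot\|_h$. Define $\mathcal A:X_h\to X_h$ by

$$(\mathcal Az,z')_h=(\boldsymbol a\nabla_wz,\nabla_wz')_\Omega,$$

and let $\Lambda=\lambda_{\max}(\mathcal A)$. The WG system is $\mathcal Az=(f_h,0)$, where $f_h$ is the elementwise $L^2$ projection of $f$ onto $V(T)$.

The auxiliary space $\widetilde V_h\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions, with the $L^2$ inner product. Its operator is defined by $(\widetilde{\mathcal A}v,v')_\Omega=(\boldsymbol a\nabla v,\nabla v')_\Omega$. The prolongation $I_h:\widetilde V_h\to X_h$ takes the $L^2$ projections of $v$ onto each $V(T)$ and each $P_k(F)$. A superscript $t$ denotes the adjoint with respect to these inner products on $X_h$ and $\widetilde V_h$.

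For $\boldsymbol q\in\boldsymbol W(T)$ we have $\operatorname{div}\boldsymbol q\in V(T)$ and $\boldsymbol q\cdot\boldsymbol n|_F\in P_k(F)$. So for $z=I_hv$ the projections can be dropped in (2.1), and the right side equals $(\nabla v,\boldsymbol q)_T$. Since $\nabla v|_T\in\boldsymbol W(T)$, we get $\nabla_wI_hv=\nabla v$. Thus, as noted in [8],

$$I_h^t\mathcal AI_h=\widetilde{\mathcal A},\qquad \|I_hv\|_{\mathcal A}=\|v\|_{\widetilde{\mathcal A}}. \tag{2.2}$$

## 3 Conditioning of WG methods

For $z=(u,\mu)\in X(T)$, let $J_T=J_T(z)$ be the smallest interval containing all values of $u$ on $T$ and of $\mu$ on the faces of $T$. Its length $|J_T|$ is the oscillation of $z$ on $T$.

**Lemma 3.1.** *For $T\in\mathcal T_h$ and $z\in X(T)$, we have $\|\nabla_wz\|_T\sim h_T^{d/2-1}|J_T|$.*

*Proof.* This is proved in Appendix A. ∎

Summing over the elements gives

$$(\mathcal Az,z)_h\sim h^{d-2}\sum_T|J_T|^2\qquad\forall z\in X_h. \tag{3.1}$$

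Since $\mu$ is single valued on each face and vanishes on $\partial\Omega$, the intervals have the following property.

**(J)** If $T$ and $T'$ share a face, then $J_T\cap J_{T'}\ne\emptyset$. If $T$ has a face on $\partial\Omega$, then $0\in J_T$.

If $(\mathcal Az,z)_h=0$, every $J_T$ is a single point, which is $0$ by (J). Hence $\mathcal A$ is SPD. Moreover, $|J_T|$ is at most twice the largest absolute value of $z$ on $T$ and its faces. Comparing the maximum and $L^2$ norms of polynomials gives $h^d|J_T|^2\lesssim\|u\|_T^2+h_T\|\mu\|_{\partial T}^2$, so (3.1) yields

$$\Lambda\lesssim h^{-2}. \tag{3.2}$$

**Lemma 3.2.** *There is a constant $\gamma\lesssim1$ such that every $z\in X_h$ can be written as $z=y+I_hv$, with $v\in\widetilde V_h$ and*

$$\Lambda^{1/2}\|y\|_h\le\gamma\|z\|_{\mathcal A},\qquad \|v\|_{\widetilde{\mathcal A}}\le(1+\gamma)\|z\|_{\mathcal A}. \tag{3.3}$$

*Proof.* Let $z=(u,\mu)$. For each vertex $x$, put $J_x=\bigcup_{T\in\omega_x}J_T$. By (M) and (J), this set is an interval, and it contains $0$ if $x\in\partial\Omega$. Its length satisfies $|J_x|\le\sum_{T\in\omega_x}|J_T|$. Define $v\in\widetilde V_h$ by choosing any $v(x)\in J_x$ at interior vertices and $v(x)=0\in J_x$ at boundary vertices.

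If $x$ is a vertex of $T$, every number in $J_T$ is within $|J_x|$ of $v(x)$. On $T$, the values of $v$ are convex combinations of its vertex values. Therefore

$$|u-v|\le\max_{x\in T}|J_x|\ \text{ on }T,\qquad |\mu-v|\le\max_{x\in T}|J_x|\ \text{ on }\partial T,$$

where $x$ runs over the vertices of $T$. The components of $y=z-I_hv$ are the $L^2$ projections of $u-v$ and $\mu-v$. Using $\#\omega_x\lesssim1$ and (3.1), we obtain

$$\|y\|_h^2\lesssim h^d\sum_T\max_{x\in T}|J_x|^2\lesssim h^d\sum_T|J_T|^2\sim h^2\|z\|_{\mathcal A}^2 .$$

With (3.2), this is the first inequality in (3.3). The second follows from it, because (2.2) gives

$$\|v\|_{\widetilde{\mathcal A}}=\|z-y\|_{\mathcal A}\le\|z\|_{\mathcal A}+\Lambda^{1/2}\|y\|_h.\qquad∎$$

The lemmas also give the conditioning result [8, Theorem 3.3], with no smallness condition on $h$. It is not used in Section 4.

**Theorem 3.1.** *On the quasi-uniform meshes of Section 2, $\lambda_{\max}(\mathcal A)\sim h^{-2}$ and $\lambda_{\min}(\mathcal A)\sim1$. In particular, the condition number of $\mathcal A$ is of exact order $h^{-2}$.*

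*Proof.* For $z=(1,0)$ every $|J_T|$ equals $1$, and $\|z\|_h^2=|\Omega|$. Since $\#\mathcal T_h\sim h^{-d}$, (3.1) and (3.2) give $\Lambda\sim h^{-2}$.

For $v\in\widetilde V_h$, scaling and the Friedrichs inequality in $H_0^1(\Omega)$ give $\|I_hv\|_h\lesssim\|v\|_\Omega\lesssim\|v\|_{\widetilde{\mathcal A}}$. Lemma 3.2 then shows that $\|z\|_h\le\|y\|_h+\|I_hv\|_h\lesssim\|z\|_{\mathcal A}$ for all $z$. Thus $\lambda_{\min}(\mathcal A)\gtrsim1$.

Finally, let $\delta=\operatorname{dist}(\cdot,\partial\Omega)$, and define $z\in X_h$ by $u|_T=\max_T\delta$ and $\mu|_F=\max_F\delta$. Then $|J_T|\le h$, so $\|z\|_{\mathcal A}\lesssim1$, while $\|z\|_h\ge\|\delta\|_\Omega$. Thus $\lambda_{\min}(\mathcal A)\lesssim1$. ∎

## 4 Two-level algorithm

### 4.1 Algorithm definition

Fix a linear smoother $\mathcal R:X_h\to X_h$ and a linear auxiliary solver $\widetilde{\mathcal R}:\widetilde V_h\to\widetilde V_h$.

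**Algorithm 1** ([8]). Given $b\in X_h$, compute $\mathcal Bb=z_4$ as follows.

1. Pre-smoothing: $z_1=\mathcal Rb$.
2. Correction: $z_2=z_1+I_h\widetilde{\mathcal R}I_h^t(b-\mathcal Az_1)$.
3. Adjoint correction: $z_3=z_2+I_h\widetilde{\mathcal R}^tI_h^t(b-\mathcal Az_2)$.
4. Post-smoothing: $z_4=z_3+\mathcal R^t(b-\mathcal Az_3)$.

The two-level iteration for $\mathcal Az=b$ is $z\leftarrow z+\mathcal B(b-\mathcal Az)$.

### 4.2 Convergence analysis

Steps 3 and 4 multiply the error by

$$E=(I-\mathcal R^t\mathcal A)(I-I_h\widetilde{\mathcal R}^tI_h^t\mathcal A).$$

Steps 1 and 2 multiply it by $E^*$, the adjoint of $E$ in $(\cdot,\cdot)_{\mathcal A}$. Hence

$$I-\mathcal B\mathcal A=EE^*,\qquad\|I-\mathcal B\mathcal A\|_{\mathcal A}=\|E\|_{\mathcal A}^2. \tag{4.1}$$

Introduce the symmetrized operators

$$\overline{\mathcal R}=\mathcal R^t+\mathcal R-\mathcal R^t\mathcal A\mathcal R,\qquad \overline{\widetilde{\mathcal R}}=\widetilde{\mathcal R}^t+\widetilde{\mathcal R}-\widetilde{\mathcal R}^t\widetilde{\mathcal A}\widetilde{\mathcal R}.$$

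Since $I-\overline{\widetilde{\mathcal R}}\widetilde{\mathcal A}=(I-\widetilde{\mathcal R}^t\widetilde{\mathcal A})(I-\widetilde{\mathcal R}\widetilde{\mathcal A})$, we have in the same way

$$\rho:=\|I-\overline{\widetilde{\mathcal R}}\widetilde{\mathcal A}\|_{\widetilde{\mathcal A}}=\|I-\widetilde{\mathcal R}^t\widetilde{\mathcal A}\|_{\widetilde{\mathcal A}}^2. \tag{4.2}$$

**Assumption 1.** $\|I-\overline{\mathcal R}\mathcal A\|_{\mathcal A}<1$ and $\rho<1$.

The first condition gives $(\overline{\mathcal R}\mathcal Az,\mathcal Az)_h>0$ for $z\neq0$, so $\overline{\mathcal R}$ is SPD.

**Assumption 2.** $\mathcal R^t=\mathcal R$, and $\|z\|_{\overline{\mathcal R}^{-1}}^2\le C_R\Lambda\|z\|_h^2$ for all $z\in X_h$.

**Remark 4.1.** These are the assumptions of [8], except that [8] also asks that $\mathcal R$ be positive definite with the spectrum of $\mathcal R\mathcal A$ in $(0,1]$. The next theorem therefore contains [8, Theorem 4.2].

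**Theorem 4.1.** *In the setting of Section 2, let Assumptions 1 and 2 hold, and let $\gamma$ be the constant of Lemma 3.2. Then*

$$\|I-\mathcal B\mathcal A\|_{\mathcal A}\le1-\frac1K,$$

*where*

$$K=1+\gamma^2C_R+(1+\gamma)^2\frac{\rho}{1-\rho}\ \lesssim\ 1+C_R+\frac1{1-\rho}.$$

*Proof.* Fix $e\in X_h$ and put $w=(I-I_h\widetilde{\mathcal R}^tI_h^t\mathcal A)e$, so that $Ee=w-\mathcal R\mathcal Aw$. The energies removed by the correction and by the smoothing step are

$$D_c=\|e\|_{\mathcal A}^2-\|w\|_{\mathcal A}^2,\qquad D_s=\|w\|_{\mathcal A}^2-\|Ee\|_{\mathcal A}^2=\|\mathcal Aw\|_{\overline{\mathcal R}}^2 .$$

The last equality follows by expanding the square.

Write $e=e_0+I_hp$, where $p\in\widetilde V_h$ and $e_0$ is $\mathcal A$-orthogonal to $I_h\widetilde V_h$. By (2.2), $w=e_0+I_hp'$ with $p'=(I-\widetilde{\mathcal R}^t\widetilde{\mathcal A})p$. By (4.2), $\|p'\|^2_{\widetilde{\mathcal A}}\le\rho\|p\|^2_{\widetilde{\mathcal A}}$. Consequently

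$$D_c=\|p\|_{\widetilde{\mathcal A}}^2-\|p'\|_{\widetilde{\mathcal A}}^2\ge(1-\rho)\|p\|_{\widetilde{\mathcal A}}^2,\qquad \|p'\|_{\widetilde{\mathcal A}}^2\le\frac{\rho}{1-\rho}D_c. \tag{4.3}$$

Now split $w=y+I_hv$ by Lemma 3.2 and take the $\mathcal A$-inner product with $w$. Assumption 2, (3.3) and (4.3) give

$$\begin{aligned}
\|w\|_{\mathcal A}^2&=(\mathcal Aw,y)_h+(p',v)_{\widetilde{\mathcal A}}\\
&\le\|\mathcal Aw\|_{\overline{\mathcal R}}\,\|y\|_{\overline{\mathcal R}^{-1}}+\|p'\|_{\widetilde{\mathcal A}}\|v\|_{\widetilde{\mathcal A}}\\
&\le\Big(\gamma\sqrt{C_RD_s}+(1+\gamma)\sqrt{\tfrac{\rho}{1-\rho}D_c}\Big)\|w\|_{\mathcal A}.
\end{aligned}$$

By the Cauchy–Schwarz inequality in $\mathbb R^2$, $\|w\|_{\mathcal A}^2\le(K-1)(D_s+D_c)$. Hence

$$\|e\|_{\mathcal A}^2=\|w\|_{\mathcal A}^2+D_c\le K(D_s+D_c)=K\big(\|e\|_{\mathcal A}^2-\|Ee\|_{\mathcal A}^2\big).$$

This means that $\|E\|_{\mathcal A}^2\le1-1/K$, and (4.1) completes the proof. ∎

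## A Appendix: Proof of Lemma 3.1

*Reduction to one simplex.* Let $\widehat T=\{\boldsymbol x:x_i\ge0,\ \sum_ix_i\le1\}$, and let $\Phi(\boldsymbol x)=G\boldsymbol x+\boldsymbol b$ map $\widehat T$ onto $T$. The pair $\hat z=z\circ\Phi$ takes the same values as $z$. The Piola transformation $\boldsymbol q\circ\Phi=|\det G|^{-1}G\hat{\boldsymbol q}$ maps $\boldsymbol W(\widehat T)$ onto $\boldsymbol W(T)$. By a change of variables, it preserves each of the two integrals on the right of (2.1); see [1, §2.1.3]. Shape regularity gives $\|\boldsymbol q\|_T\sim h_T^{1-d/2}\|\hat{\boldsymbol q}\|_{\widehat T}$. Therefore

$$\|\nabla_wz\|_T=\sup_{0\ne\boldsymbol q\in\boldsymbol W(T)}\frac{(\nabla_wz,\boldsymbol q)_T}{\|\boldsymbol q\|_T}\sim h_T^{d/2-1}\|\nabla_w\hat z\|_{\widehat T}, \tag{A.1}$$

and we may assume that $T=\widehat T$.

Both $\|\nabla_wz\|_T$ and $|J_T(z)|$ are seminorms on the finite-dimensional space $X(T)$, so it suffices to show that their kernels agree. The kernel of the second consists of the constant pairs $(c,c)$, whose weak gradient vanishes by the divergence theorem. Conversely, let $\nabla_w(u,\mu)=0$. Integration by parts in (2.1) gives

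$$(\nabla u,\boldsymbol q)_T+\langle\mu-u,\boldsymbol q\cdot\boldsymbol n\rangle_{\partial T}=0\qquad\forall\boldsymbol q\in\boldsymbol W(T). \tag{A.2}$$

We use two test fields of the form $\boldsymbol q=(x_1g_1,\dots,x_dg_d)$. For such a field, $\boldsymbol q\cdot\boldsymbol n$ vanishes on the coordinate faces. On the remaining face $F$, where $\sum_ix_i=1$, it equals $d^{-1/2}\sum_ix_ig_i$.

*The element component.* Take $g_i=\partial_iu-\boldsymbol x\cdot\nabla u$. (This $\boldsymbol q$ is the flux of the classical Legendre operator on the simplex; cf. [2].) If $u\in P_m$, then $\boldsymbol q\in[P_m]^d+\boldsymbol xP_m$, so $\boldsymbol q\in\boldsymbol W(T)$ for both types. Also $\sum_ix_ig_i=(1-\sum_ix_i)\,\boldsymbol x\cdot\nabla u$ vanishes on $F$. Thus (A.2) reads $(\nabla u,\boldsymbol q)_T=0$. By the Cauchy–Schwarz inequality,

$$\nabla u\cdot\boldsymbol q=\sum_ix_i(\partial_iu)^2-\Big(\sum_ix_i\partial_iu\Big)^2\ge\Big(1-\sum_ix_i\Big)\sum_ix_i(\partial_iu)^2\ge0\quad\text{on }T.$$

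Hence $\nabla u=0$, and $u$ is a constant $c$.

*The face component.* Extend $(\mu-c)|_F$ to a polynomial of degree at most $k$ on $\mathbb R^d$, and multiply its constant term by $\sum_ix_i$. This gives $\mu-c=\sum_ix_ig_i$ on $F$. If $k\ge1$, the $g_i$ lie in $P_{k-1}$. If $k=0$, which occurs only for Type 1, they all equal one constant. In either case $\boldsymbol q\in\boldsymbol W(T)$, and (A.2) gives $\|\mu-c\|_F^2=0$.

By (A.1), the condition $\nabla_wz=0$ is invariant under the affine maps that permute the vertices of $\widehat T$. So $\mu=c$ on every face, and the two kernels agree. ∎

## References

1. D. Boffi, F. Brezzi, M. Fortin, *Mixed Finite Element Methods and Applications*, Springer, 2013.
2. D. Braess, C. Schwab, Approximation on simplices with respect to weighted Sobolev norms, *J. Approx. Theory* 103 (2000), 329–337.
3. J. H. Bramble, J. E. Pasciak, J. Wang, J. Xu, Convergence estimates for product iterative methods with applications to domain decomposition, *Math. Comp.* 57 (1991), 1–21.
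4. A. Brandt, Algebraic multigrid theory: the symmetric case, *Appl. Math. Comput.* 19 (1986), 23–56.
5. S. C. Brenner, Poincaré–Friedrichs inequalities for piecewise $H^1$ functions, *SIAM J. Numer. Anal.* 41 (2003), 306–324.
6. L. Chen, J. Wang, Y. Wang, X. Ye, An auxiliary space multigrid preconditioner for the weak Galerkin method, arXiv:1410.1012.
7. R. D. Falgout, P. S. Vassilevski, L. T. Zikatanov, On two-grid convergence estimates, *Numer. Linear Algebra Appl.* 12 (2005), 471–494.
8. B. Li, X. Xie, A two-level algorithm for the weak Galerkin discretization of diffusion problems, arXiv:1405.7506.
9. B. Li, X. Xie, S. Zhang, Analysis of a two-level algorithm for HDG methods for diffusion problems, arXiv:1502.04371.
10. Y. Notay, Convergence analysis of perturbed two-grid and multigrid methods, *SIAM J. Numer. Anal.* 45 (2007), 1035–1044.
11. J. Park, J. Xu, Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems, arXiv:2509.07179.
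12. J. W. Ruge, K. Stüben, Algebraic multigrid, in *Multigrid Methods* (S. F. McCormick, ed.), SIAM, 1987, 73–130.
13. J. Wang, X. Ye, A weak Galerkin finite element method for second-order elliptic problems, *J. Comput. Appl. Math.* 241 (2013), 103–115.
14. J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, *Computing* 56 (1996), 215–235.
15. J. Xu, L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, *J. Amer. Math. Soc.* 15 (2002), 573–597.
16. X. Xu, C.-S. Zhang, A new analytical framework for the convergence of inexact two-grid methods, arXiv:2007.12754.
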